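# Slow Convergence of Greedy Grassmannian Gradient Descent for Subspace Estimation From a Fixed Number of Entries per Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** GROUSE estimates a $d$-dimensional subspace of $\mathbb R^n$ from a stream of vectors, each observed in $m$ random coordinates. Zhang and Balzano proposed a greedy step size and predicted that, from a random start, it reaches accuracy $\epsilon$ in about $(n/m)(d^2\log n+d\log(1/\epsilon))$ iterations. We show that this prediction fails for every fixed $d\ge2$ and fixed $m\ge d+2$ as $n\to\infty$, with noiseless Gaussian data from a random subspace. With high probability, accuracy $1/n$ requires $n^{1+\Omega(1)}$ iterations. For $d=2$, a sufficiently small constant accuracy requires $e^{\Omega(n)}$ iterations. Both bounds hold for every step angle whose tangent is at least a fixed multiple of the greedy one, even if it is chosen with knowledge of the true subspace. The cause is that the iteration destroys the incoherence of its own estimate. For arbitrary $m$ and $n\ge4d$, we also construct estimates at which no step size improves the expected determinant similarity by more than $4m^2/n^2$.

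## 1 Introduction

Incremental gradient methods are attractive for low-rank problems with missing data because they store only a basis and read each vector once. Their analysis usually needs the estimate to be incoherent, meaning that no row of its basis is much longer than average. Whether an unregularized method preserves this property is a central difficulty.

Zhang and Balzano [13] met this difficulty when studying GROUSE with a greedy step size. They proved global convergence for fully sampled data. For missing data they obtained a local bound on the improvement in one iteration. They left open a global result, and proposed on the basis of experiments the iteration count

$$\frac nm\Big(d^2\log n+d\log\frac1\epsilon\Big),\tag{1}$$

even for $m$ only slightly above $d$.

We prove that (1) is false when $d\ge2$ and $m\ge d+2$ are fixed and $n$ is large. For a random true subspace and a random start, the error stays above a fixed power of $1/(1+t/n)$ up to time $t=n^{1+\Omega(1)}$. For $d=2$ it stays above a positive constant for exponentially long. The obstruction lies in the algorithm, since other methods recover incoherent low-rank covariances to fixed accuracy from $O(n\log n)$ vectors with two entries each [5].

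The proofs rest on three facts. Small errors in the estimate create very long rows. Long rows shrink slowly, whatever the step size. When $d=2$, they also create new long rows faster than they disappear.

Section 2 describes the problem and the algorithm, and Section 3 collects preliminaries. Section 4 treats a single iteration, and Section 5 gives the lower bounds from a random start. Complete proofs are in Appendix A.

## 2 Problem Setting

Let $\bar U\in\mathbb R^{n\times d}$ have orthonormal columns. The data $v_t$ are independent standard Gaussian vectors in the column space $R(\bar U)$. As in [13], we observe $v_t$ on a list $\Omega_t$ of $m$ indices, drawn uniformly with replacement and independently of the data and the past. Let $A_t\in\mathbb R^{m\times n}$ consist of the corresponding rows of the identity.

### 2.1 Algorithm

Given an orthonormal basis $U_t$, GROUSE computes

$$w\in\arg\min_a|A_tU_ta-A_tv_t|,\qquad p=U_tw,\qquad r=A_t^TA_t(v_t-p),$$

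and sets

$$U_{t+1}=U_t+\Big((\cos\theta_t-1)\frac p{|p|}+\sin\theta_t\frac r{|r|}\Big)\frac{w^T}{|w|}.$$

If $p=0$ or $r=0$, the estimate is unchanged. The greedy step of [13] is $\theta_t=\arctan(|r|/|p|)$. For fixed $\eta>0$, we call a rule **$\eta$-greedy** if

$$|\theta_t|<\pi/2\qquad\text{and}\qquad|\tan\theta_t|\ge\eta\,|r|/|p|.$$

Such a rule may depend on $\bar U$, the past and the current sample.

### 2.2 Related Work

GROUSE was introduced in [3], and Balzano and Wright [4] analyzed it locally under incoherence assumptions. The closest work to ours is [13], which enlarged the local region. The survey [2] lists finite-sample global guarantees with missing data as an open problem. Balzano [1] showed that a GROUSE step is a step of Oja's method. Our Lemma 1 is that equivalence written in an arbitrary basis.

Several negative results are known in other settings. Wang, Eldar and Lu [11] found a step-size threshold beyond which GROUSE is uninformative, for noisy data with a constant fraction of entries observed. Dai, Milenkovic and Kerman [7] exhibited barriers for batch descent on the Grassmannian. They observed numerically that it can be drawn toward singular points such as a coordinate vector, and our long rows are related to those points. Spurious solutions for specially designed sampling patterns appear in [6, 12]. De Sa, Olukotun and Ré [8] give bad starting points for stochastic gradient methods, and prove global convergence for a different update with small steps. The need to control long rows is familiar from the trimming and regularization in [9].

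Our bounds use noiseless data, fresh uniform samples and a random start. We know of no earlier lower bound for GROUSE in this setting beyond those that apply to every estimator.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|x\wedge y|$ for the area of the parallelogram spanned by $x$ and $y$. The matrix $X_\Omega$ consists of the sampled rows of $X$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $d,m,\eta$ and the constants $\kappa,\alpha,\delta_0$ below. The exponent in $\Lambda^{O(1)}$ depends only on $d$ and $m$.

## 3 Preliminaries

**Definition 1 (Determinant similarity [13]).** If $\phi_1\le\dots\le\phi_d$ are the principal angles between $R(U_t)$ and $R(\bar U)$, then $\zeta_t=\prod_k\cos^2\phi_k$.

**Assumption 1.** The true subspace has a basis $Y\in\mathbb R^{n\times d}$ whose rows $u_1,\dots,u_n$ satisfy the following, for a constant $\kappa\ge1$ and all $\beta\in[n^{-1/(4d)},1]$.

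- (R1) $\sum_ie^{|u_i|}\le\kappa n$.
- (R2) Every ball of radius $\beta$ centered in the closed unit ball contains at least $\beta^dn/\kappa$ rows.
- (R3) Every slab $\{u:|u\cdot e|\le\beta\}$ with $|e|=1$ contains at most $\kappa\beta n$ rows.

Standard Gaussian rows, used in the missing-data experiments of [13], satisfy this with probability tending to one. Indeed, (R1) follows from the law of large numbers. For (R2) and (R3), the empirical frequencies of balls and slabs are uniformly within $O(\sqrt{\log n/n})$ of their probabilities [10]. The same holds for rows uniform on $[-2,2]^d$, which give a subspace of bounded coherence.

By (R1) and (R3), $cnI\preceq Y^TY\preceq CnI$. The $\eta$-greedy condition is invariant under rescaling $v_t$. We may therefore write $v_t=Ys$, where $s$ is a unit vector with density at least $c$ on the sphere.

It is convenient to give up orthonormality, so that only the sampled rows move.

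**Lemma 1.** *Let the rule be $\eta$-greedy, and let $X$, with rows $x_i$, be any basis of $R(U_t)$. Then $R(U_{t+1})$ has a basis $X'=X+rg^T$ with the following property. If the sampled indices are distinct and $X_\Omega$ has rank $d$, put $w=(X_\Omega^TX_\Omega)^{-1}X_\Omega^TY_\Omega s$. Then for $i\in\Omega$,*

$$r_i=u_i\cdot s-x_i\cdot w,\qquad\sum_{j\in\Omega}r_jx_j=0,\qquad x_i'=x_i+r_ig,\tag{2}$$

*and $|g|\ge\eta/|w|$ whenever $w\ne0$ and $r\ne0$.*

We use nothing else about $g$. In particular, its direction may be adversarial. Next we define an error measure that cannot change quickly.

**Definition 2 (Row discrepancy).** For $2\le B\le\infty$, let

$$D_B(X)=\inf_{G\in\mathbb R^{d\times d}}\ \frac1n\sum_{i:\,|u_i|\le B}\min\{1,|Gx_i-u_i|\},\qquad D=D_\infty.$$

For a given $B$, the basis $X$ is **$\delta$-aligned** if the expression at $G=I$ is less than $\delta$.

**Lemma 2.** *Under Assumption 1 there are constants $h\in(0,1/4]$ and $\delta_1>0$ such that the following hold for large $n$.*

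*(a) $D_B$ depends only on $R(X)$, and changes by at most $m/n$ in an $\eta$-greedy iteration. Moreover,*
$$D-\kappa e^{-B}\le D_B\le D\le C\sqrt{1-\zeta}.$$

*(b) Let $\delta\le\delta_1$. Every $G$ giving a value below $\delta$ in Definition 2 is invertible, so $XG^T$ is a $\delta$-aligned basis. If $X$ is $\delta$-aligned, $X'$ differs from $X$ in at most $hn$ rows, and $X'G^T$ is $\delta$-aligned, then $\|G-I\|\le C\delta$.*

*(c) Fix $\alpha\ge0$, and let $X_0=\alpha Y+\Xi$, where $\Xi$ has independent standard Gaussian entries. There is $\delta_0>0$ such that $D(X_0)\ge\delta_0$ with probability at least $1-e^{-cn}$.*

The case $\alpha=0$ is the uniformly random start. Large $\alpha$ gives a warm start: for Gaussian $Y$, the similarity $\zeta_0$ tends to $(\alpha^2/(1+\alpha^2))^d$.

## 4 A Single Iteration

One long row is enough to obstruct progress. The following result needs neither Assumption 1 nor a fixed $m$.

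**Theorem 3.** *Let $n\ge4d$, let the true subspace be arbitrary, and let $0<\epsilon\le1/4$. There is an estimate $U_t$ with $1-\zeta_t=\sum_k\sin^2\phi_k=\epsilon$ such that, for every $m$ and every step-size rule,*

$$\mathbb E[\zeta_{t+1}\mid U_t]\le\zeta_t+\frac{4m^2}{n^2}.$$

Theorem 11 and Corollary 12 of [13] give a contraction rate of order $m/(nd)$ in the region $\sum_k\sin^2\phi_k\le d\mu_0/(16n)$, where $\mu_0$ is the coherence of the true subspace. They also assume that the residual is incoherent, which it need not be in our example.

Theorem 3 limits every such guarantee stated in terms of distance alone. Suppose that

$$\mathbb E[1-\zeta_{t+1}\mid U_t]\le\Big(1-\frac{\lambda m}{nd}\Big)(1-\zeta_t)$$

throughout a region $\sum_k\sin^2\phi_k\le\epsilon$, with $\epsilon\le1/4$. Then $\epsilon\le4md/(\lambda n)$.

This leaves the possibility that a typical trajectory never develops long rows. We now rule that out for fixed $m$.

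## 5 Random Initialization

Throughout this section, $d\ge2$ and $m\ge d+2$ are fixed, Assumption 1 holds, and the rule is $\eta$-greedy. We also assume that $D(U_0)\ge\delta_0$ for a fixed $\delta_0>0$, and that $n$ is sufficiently large. Lemma 2(c) supplies the condition on $U_0$ for random and warm starts.

### 5.1 Subspaces of Any Fixed Dimension

**Theorem 4.** *There are $\nu=\nu(d,m)$ and $c\in(0,1]$ such that, with probability at least $1-e^{-\sqrt n}$,*

$$1-\zeta_t\ge c\,(1+t/n)^{-\nu}\qquad\text{for all }0\le t\le n^{1+1/\nu}.$$

Thus accuracy $1-\zeta_t\le\epsilon$, for $\epsilon\ge1/n$, requires at least $n((c/\epsilon)^{1/\nu}-1)$ iterations. At $\epsilon=1/n$ this is $\Omega(n^{1+1/\nu})$, whereas (1) is $O(n\log n)$.

The proof uses two intermediate results. The first says that every estimate with a small but non-negligible row discrepancy produces long rows.

**Lemma 5 (Creation).** *There are $b=b(d,m)\ge2$ and a constant $\Lambda_0$ with the following property. Let $\Lambda_0\le\Lambda\le n^{1/b}$ and $2\le B\le\Lambda$. Suppose that $D_B\ge1/\Lambda$ and that the current basis is $(2/\Lambda)$-aligned. With conditional probability at least $1-\exp(-n\Lambda^{-b})$, there is a time within the next $n/\Lambda^2$ iterations at which at least $n\Lambda^{-b}$ rows satisfy $|u_i|\le B$ and $|x_i|\ge\Lambda/2$.*

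The idea is that a short run leaves some rows untouched and moves others that were almost identical to them. Two untouched rows and their two moved counterparts give a sample for which $w$ nearly vanishes but $r$ does not. The bound $|g|\ge\eta/|w|$ then forces a large update.

Call row $j$ **tame** if $|u_j|\le B$ and $|x_j|\le3B$.

**Lemma 6 (Persistence).** *Suppose the sample has distinct indices and consists of a row $i$ with $x_i\ne0$ and $m-1$ tame rows. Let $y=\max_{j\in\Omega,\,j\ne i}|x_j'|$. Then*

$$|x_i'-x_i|\le\frac{3mB\,(y+3B)}{|x_i|}.$$

*Proof.* The normal equations give $\sum_jr_jx_j=0$ regardless of rank. Hence $|r_i||x_i|\le3B\sum_{j\ne i}|r_j|$. Multiply by $|g|$ and use $|r_j||g|\le y+3B$. ∎

*Proof sketch of Theorem 4.* To become very small, $D_B$ must pass through the level $1/\Lambda$. There Lemma 5 creates rows of length $\Lambda/2$. When such a row is sampled with tame rows, Lemma 6 shows that the longest updated row is shorter by at most $O(B)$. With $B=K$ and $\Lambda=K^3$, long rows therefore persist for $Kn$ iterations and keep the error above $K^{-O(1)}$. Appendix A.4 has the details.

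### 5.2 Two-Dimensional Subspaces

**Theorem 7.** *Let $d=2$. There is $c>0$ such that, with probability at least $1-e^{-cn}$,*

$$\zeta_t\le1-c\qquad\text{for all }0\le t\le e^{cn}.$$

To see the role of the dimension, consider a row of length $\ell$. By Lemma 6, an update that leaves the other sampled rows bounded shortens it by only $O(1/\ell)$. On the other hand, an arc of directions $s$ of length about $1/\ell$ makes the other rows comparably long. The long row should thus reproduce many times during its life.

To make this precise, set

$$a=46m+11,\qquad L=B^{a^2},\qquad M=B^aL,\qquad F(z)=\big(\min\{z,M\}^a-L^a\big)_+.$$

The **size** of row $i$ is $Z_i=|x_i|+B^3|x_i\wedge u_i|$. Its **weight** is $F(Z_i)$ if $|u_i|\le B$, and zero otherwise. A row of positive weight is a **spike**. Let $W$ be the total weight and $N$ the number of spikes.

**Lemma 8 (Reproduction).** *Let $d=2$. For every sufficiently large constant $B$ there is $\delta_B>0$ such that the following holds for large $n$. If all but $\delta_Bn$ of the rows with $|u_i|\le B$ satisfy $|x_i-u_i|\le\delta_B$, then the next iteration satisfies*

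$$\mathbb E\big[(W'-W)\,\mathbf 1\{\Omega\text{ contains a spike}\}\ \big|\ \text{past}\big]\ge2N/n.$$

*Proof sketch of Theorem 7.* Fix $B$, and then a much larger constant $\Lambda$. Whenever $D_B$ descends to $1/\Lambda$, Lemma 5 creates a constant fraction of spikes. While $D_B$ remains small, Lemma 8 gives their weight a positive drift. As for a supercritical epidemic in a finite population, losing them is then exponentially unlikely. Appendix A.5 has the details.

## 6 Conclusion

With a fixed number $m\ge d+2$ of entries per vector and $d\ge2$, greedy GROUSE does not obey the iteration bound (1). For $d=2$ it obeys no polynomial bound. The loss of incoherence that obstructed the analysis in [13] actually occurs.

Our constants deteriorate rapidly with $m$, so the results are asymptotic and do not conflict with the experiments of [13]. Theorems 4 and 7 do not cover $m\gtrsim\log n$, the range of the local theorem there. Nor do they cover rules that damp the step when $|p|$ is small. We leave open whether the exponential bound extends to $d\ge3$.

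## A Supplementary Material

### A.1 Preliminaries

We repeatedly use the maximal form of Azuma's inequality: over $T$ steps, a martingale with increments bounded by $J$ deviates from its start by $\lambda$ with probability at most $2\exp(-\lambda^2/(2TJ^2))$. We also use the following fact.

**(S)** *Let $S$ be a set of rows determined by the past. Except with probability $e^{-|S|/12}$, at least half of $S$ is not sampled in the next $\lfloor n/(4m)\rfloor$ iterations.*

This is Chernoff's bound, since the number of draws in $S$ is binomial with mean at most $|S|/4$.

*Proof of Lemma 1.* Take $g=0$ if the estimate is unchanged because $p=0$ or $r=0$. Otherwise let $w_U$ be the coefficient vector in the basis $U_t$, and let hats denote normalization. Then

$$U_{t+1}=\big(U_t+\tan\theta\,\hat r\hat w_U^T\big)\big(I-(1-\cos\theta)\hat w_U\hat w_U^T\big),$$

and the second factor is invertible. If $X=U_tG$, take $g=\tan\theta\,G^T\hat w_U/|r|$. Since $w=G^{-1}w_U$, we get $|g\cdot w|=|\tan\theta||p|/|r|\ge\eta$. The identities (2) follow from the normal equations. ∎

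*Proof of Lemma 2.* (a) A change of basis is absorbed by $G$, and an iteration changes at most $m$ rows. The comparison with $D$ follows from (R1). Choosing $XG^T$ to be the projection of $Y$ onto $R(X)$ gives

$$D\le n^{-1/2}\|XG^T-Y\|_F\le C\Big(\sum_k\sin^2\phi_k\Big)^{1/2}\le C\sqrt{d(1-\zeta)}.$$

(b) By (R2), choose $h\le1/4$ so that the ball of radius $1/(4d)$ about each coordinate vector contains at least $4hn$ rows $u_i$. Put $\delta_1=h/(4d)$. If $G$ gives a value below $\delta$, at most $hn$ rows with $|u_i|\le B$ have $|Gx_i-u_i|>\delta/h$. Pick one of the other rows from each ball. The matrix with columns $Gx_{i_k}$ is within $1/2$ of $I$, so $G$ is invertible.

For the second claim, pick from each ball a row that is unchanged and is accurate to $\delta/h$ in both aligned bases. Then $|(G-I)x_{i_k}|\le2\delta/h$, and the matrix with columns $x_{i_k}$ is within $1/2$ of $I$.

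(c) Except with probability $e^{-cn}$, at most $hn$ rows with $|u_i|\le2$ have $|x_i|>C$. Suppose this holds and some $G$ gives a value below $\delta\le\delta_1$. Choosing the rows in (b) with $|x_{i_k}|\le C$ shows that $\|G^{-1}\|\le C$.

Fix a $\delta$-net of the matrices of norm at most $C$. For some $G_0$ in this net, at least $3hn$ rows with $|u_i|\le2$ satisfy $|x_i-G_0u_i|\le C\delta$. For fixed $G_0$ these events are independent, and each has probability at most $C\delta^d\le h$ if $\delta$ is small. Hoeffding's inequality and a union bound over the net finish the proof. ∎

### A.2 Proof for a Single Iteration

*Proof of Theorem 3.* Some coordinate vector $e_i$ has squared projection at most $d/n\le1/4$ onto $R(\bar U)$. Write $e_i=\sin\psi\,q+\cos\psi\,q'$, with unit vectors $q\in R(\bar U)$ and $q'\perp R(\bar U)$, and $0\le\psi\le\pi/6$. Put $\phi=\arcsin\sqrt\epsilon\le\pi/6$ and

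$$y=\cos\phi\,q+\sin\phi\,q',\qquad y'=-\sin\phi\,q+\cos\phi\,q'.$$

Let $R(U_t)=(R(\bar U)\cap q^\perp)\oplus\operatorname{span}(y)$. Its only nonzero principal angle is $\phi$, and $e_i=\sin(\psi+\phi)\,y+\cos(\psi+\phi)\,y'$.

Let $\hat r=r/|r|$, or $\hat r=0$ if $r=0$. This vector is supported on $\Omega$ and is orthogonal to $R(U_t)$. Therefore $\hat r_i=\cos(\psi+\phi)\,\hat r\cdot y'$ and $\hat r_iy_i=-\sum_{j\ne i}\hat r_jy_j$. Since $\cos^2(\psi+\phi)\ge1/4$ and $y_i^2\ge\epsilon$, the Cauchy–Schwarz inequality gives

$$\epsilon\,(\hat r\cdot y')^2\le4\sum_{j\ne i}y_j^2\,\mathbf 1\{i,j\in\Omega\}.$$

The right side has expectation at most $4m^2/n^2$. For every step size, $R(U_{t+1})\subseteq R(U_t)+\operatorname{span}(r)$. Hence

$$1-\zeta_{t+1}\ge\operatorname{dist}\big(q,R(U_{t+1})\big)^2\ge\epsilon-\epsilon\,(\hat r\cdot y')^2.$$

Taking expectations proves the theorem. ∎

### A.3 Proof of the Creation Lemma

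In this proof we consider only rows with $|u_i|\le B$, and $\Lambda$ is large. A set of rows is **ample** if it has at least $n\Lambda^{-O(1)}$ members. A **cluster of width $\beta$** is an ample set on which $(u_i,x_i)$ is within $O(\beta)$ of its value at one member, the center. By pigeonholing, every ample set with $|x_i|\le\Lambda$ contains a cluster of width $\Lambda^{-k}$, for any fixed $k$.

Only finitely many exponents occur. Each is determined by $d$, $m$ and the earlier ones, and $b$ is chosen last. Thus (R2) and (R3) apply at every scale used. Also, most tuples drawn from ample sets have distinct indices.

**Rounds.** Let $P$ be a property of triples $(u_i,x_i,x_i')$, and let $\rho=\Lambda^{-O(1)}\le1/\Lambda$. Call an ordered sample of distinct indices *suitable* if, for $s$ in a set of probability at least $\rho$, every update of the current rows allowed by Lemma 1 gives some sampled row property $P$. Suppose at least $\rho n^m$ samples are suitable.

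We claim that after a *round* of $T=\lfloor\rho^3n\rfloor$ iterations, an ample set of rows has property $P$, with $x_i$ and $x_i'$ the values before and after the round. The failure probability is $\exp(-n\Lambda^{-O(1)})$.

To see this, mark one row with property $P$ whenever a suitable sample of previously untouched rows meets a favorable $s$. Remove a mark if its row is sampled again. There are at most $mT$ touched rows and $T$ marks. The conditional expected increase in the number of marks is therefore at least

$$\rho(\rho-m^2T/n)-mT/n\ge\rho^2/2.$$

The increments are bounded by $m$, so Azuma's inequality proves the claim.

We use at most three rounds, for a total of at most $n/\Lambda^2$ iterations. We also apply (S) to $\Lambda^{O(1)}$ ample sets. For large $b$, the total failure probability is at most $\exp(-n\Lambda^{-b})$. In each round we check that $X_\Omega$ has rank $d$ and that $X_\Omega^TY_\Omega\ne0$, so that $w\ne0$ almost surely.

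**Step 0: anchors.** Fix $m$ unit vectors, any $d$ of which are independent. By alignment, all but $O(n\Lambda^{-1/2})$ rows have $|x_i-u_i|\le\Lambda^{-1/2}$. Using (R2), choose among them $m$ *anchor* clusters of width $\Lambda^{-8}$, one in a small fixed neighborhood of each unit vector. Any $d$ anchors then form a uniformly well-conditioned basis, and the lines through distinct anchors meet at angles at least $c$.

Change basis by a matrix $I+O(\Lambda^{-1/2})$ so that $x_i=u_i$ at the centers of the first $d$ anchors. In the new basis, throughout the three rounds,

$$|x_i-u_i|=O(\Lambda^{-1/2})\ \text{ for all but }O(n\Lambda^{-1/2})\text{ rows with }|u_i|\le2.\tag{3}$$

It suffices to find an ample set with $|x_i|\ge\Lambda$ in this basis. We may therefore discard the rows with $|x_i|>\Lambda$ from any ample set that we meet: if they form half of it, we are done.

**Step 1: rows that are wrong and not too short.** We find an ample set on which

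$$|x_i|\ge\Lambda^{-4}\qquad\text{and}\qquad|x_i-u_i|\ge\Lambda^{-4}.\tag{4}$$

Since $D_B\ge1/\Lambda$, at least $n/(2\Lambda)$ rows have $|x_i-u_i|\ge1/(2\Lambda)$. If half of them satisfy (4), no round is needed.

Otherwise at least $n/(4\Lambda)$ rows have $|x_i|<\Lambda^{-4}$. By (R3), a constant fraction of the pairs $j,k$ among them satisfy $|u_j|\ge c/\Lambda$ and $\operatorname{dist}(u_k,\mathbb Ru_j)\ge c/\Lambda$. Complete such a pair with rows from $m-2\ge d$ different anchors.

For this sample, $\sigma_{\min}(X_\Omega)\ge c$, and $X_\Omega^TY_\Omega$ is within $O(\Lambda^{-1/2})$ of a matrix $\succeq cI$. Thus $0<|w|\le C\Lambda$ almost surely. With constant probability, both $|u_j\cdot s|$ and $|u_k\cdot s|$ are at least $c/\Lambda$. Then $|r_j|$, $|r_k|$ and $|g|$ are all at least $c/\Lambda$.

Consequently $x_j'$ and $x_k'$ have length at least $c\Lambda^{-2}$, and both lie within $\Lambda^{-4}$ of the line $\mathbb Rg$. On the other hand,

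$$c\Lambda^{-2}\le|u_j\wedge u_k|\le\Lambda\big(\operatorname{dist}(u_j,\mathbb Rg)+\operatorname{dist}(u_k,\mathbb Rg)\big).$$

So one of the two updated rows satisfies (4), and one round gives the required set. By (S), the untouched parts of the anchors remain ample. We keep these parts, with the same reference centers.

**Step 2: rows that change direction.** We construct $n^m\Lambda^{-O(1)}$ samples with three properties.

- Every sampled row has $\Lambda^{-4}\le|x_i|\le\Lambda$.
- The lines $\mathbb Rx_i$ meet pairwise at angles at least $c$.
- For a set $J$ of $d$ sampled anchor rows and another sampled row $j$,

$$x_j=\sum_{k\in J}\lambda_kx_k,\qquad\lambda_k=O(\Lambda),\qquad\Big|u_j-\sum_{k\in J}\lambda_ku_k\Big|\ge\tfrac12\Lambda^{-7}.\tag{5}$$

Suppose first that some anchor center has $|x_i-u_i|\ge\Lambda^{-7}$. Take one row from every anchor, with $j$ from that anchor and $J$ from the first $d$. Then $\lambda_k=O(1)$ and $|x_k-u_k|=O(\Lambda^{-8})$ on $J$, which gives (5).

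Otherwise all anchor rows have $|x_i-u_i|\le2\Lambda^{-7}$. Take $j$ from the set (4). Omit the anchor whose line is closest to $\mathbb Rx_j$, and take one row from each of the others. For any $d$ of these, the last expression in (5) is at least $\Lambda^{-4}-O(\Lambda^{-6})$.

In both cases $\sigma_{\min}(X_\Omega)\ge c$. Also, $X_\Omega^TY_\Omega$ is an invertible matrix plus a matrix of rank at most one, so it is nonzero. By (2),

$$r_j-\sum_{k\in J}\lambda_kr_k=\Big(u_j-\sum_{k\in J}\lambda_ku_k\Big)\cdot s.$$

With constant probability, therefore, $\max_i|r_i|\ge c\Lambda^{-8}$ and $|g|\ge c/\Lambda$. Since $\sum_ir_ix_i=0$, at least two rows have $|r_i||x_i|\ge c\Lambda^{-12}$. One of their lines makes an angle at least $c$ with $\mathbb Rg$. For that row,

$$|x_i\wedge x_i'|=|r_i|\,|x_i\wedge g|\ge c\Lambda^{-13}.$$

A round now gives an ample set $S$ whose values $x_i^-,x_i^+$ before and after the round satisfy $|x_i^-\wedge x_i^+|\ge\Lambda^{-14}$ and $|x_i^\pm|\le\Lambda$.

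**Step 3: cancellation.** Put $\beta=\Lambda^{-2d-29}$. Shrink $S$ so that all $x_i^-$ lie in one cell of a fixed grid of mesh $\beta$, and likewise all $x_i^+$. Let $x^-,x^+$ be the values at one member. We have $|S|\ge n\Lambda^{-b_1}$ for a fixed exponent $b_1$. Put

$$\gamma=\Lambda^{-b_1-1},\qquad\beta'=\beta\gamma^2\Lambda^{-3}.$$

Partition $S$ by a fixed grid of mesh $\beta'$ for $u_i$. There are $\Lambda^{O(1)}$ parts. Discarding the small ones, we retain half of $S$ and make every remaining part ample.

For each remaining $j$ there are two ample sets $\mathcal C_j^-$ and $\mathcal C_j^+$ whose *current* rows satisfy

$$u_i=u_j+O(\beta'),\qquad x_i=x^\pm+O(\beta).$$

For $\mathcal C_j^+$, take the part containing $j$. Before the last round, that part lay in a single cell of the product grid for $(u,x)$, so this cell was ample. By (S), applied to all cells of that size or larger, half of its rows were not sampled. They form $\mathcal C_j^-$.

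By (R2) and (3), choose $d-2$ clusters of width $\beta'$ on which both $u_i$ and $x_i$ are within a small constant of the respective vectors of an orthonormal basis of $\{x^-,x^+\}^\perp$. Let $z_3,\dots,z_d$ be the $u$-values at their centers. By (R2), there is also an ample set $\mathcal C_0$ with $|u_i|\le\beta'$ and $|x_i|\le\Lambda$.

Choose $j,k\in S$ so that the first coordinates of $u_j,u_k$ have the same sign and modulus at least $\gamma$, and so that

$$\operatorname{dist}\big(u_j,\operatorname{span}(z_3,\dots,z_d)\big)\ge\gamma,\qquad\operatorname{dist}\big(u_k,\operatorname{span}(u_j,z_3,\dots,z_d)\big)\ge\gamma.$$

This is possible because half of $S$ shares a sign, while each other condition excludes at most $\kappa\gamma n=O(|S|/\Lambda)$ rows by (R3).

Let $s_0$ be a unit vector orthogonal to $u_j+u_k,z_3,\dots,z_d$. Then

$$\omega:=|u_j\cdot s_0|=\frac{|\det(u_j,u_k,z_3,\dots,z_d)|}{\operatorname{vol}(u_j+u_k,z_3,\dots,z_d)}\ge\frac{\gamma^2}{2\Lambda}.$$

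Sample one row from each of $\mathcal C_j^-,\mathcal C_k^-,\mathcal C_j^+,\mathcal C_k^+$, one from each of the $d-2$ clusters, and $m-d-2$ from $\mathcal C_0$. Take $|s-s_0|\le\beta'$, an event of probability $\Lambda^{-O(1)}$. Then

$$Y_\Omega s=\pm\omega\,(1,-1,1,-1,0,\dots,0)^T+O(\beta'\Lambda),$$

and hence

$$|X_\Omega^TY_\Omega s|\le C(\omega\beta+\beta'\Lambda^2)\le C\omega\beta.$$

The matrix formed by $x^-,x^+$ and the $d-2$ cluster rows has determinant at least $c\Lambda^{-14}$ in modulus, and norm $O(\Lambda)$. Its smallest singular value is thus at least $c\Lambda^{-d-13}$. Since $\beta$ is much smaller, the same bound holds for $X_\Omega$. Therefore

$$|w|\le C\Lambda^{2d+26}\omega\beta=C\omega\Lambda^{-3}.$$

To check that $X_\Omega^TY_\Omega\ne0$, let $\tau$ be the first coordinate of $u_j+u_k$, so that $|\tau|\ge2\gamma$. The first column of $X_\Omega^TY_\Omega$ equals $\tau(x^-+x^+)$, plus a combination of the cluster rows, plus $O(\beta|\tau|)$. The singular value bound shows that it is nonzero.

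The first sampled row $i$ has $|r_i|\ge\omega/2$. Hence

$$|x_i'|\ge\frac{\eta\omega}{2|w|}-2\Lambda\ge c\Lambda^3-2\Lambda\ge\Lambda.$$

A final round proves Lemma 5. ∎

### A.4 Proof for Subspaces of Any Fixed Dimension

An **excursion** starts at any time when $1/\Lambda\le D_B<2/\Lambda$, and lasts as long as $D_B<2/\Lambda$. Suppose that $D_B(U_0)\ge2/\Lambda$ and $m/n\le1/\Lambda$. By Lemma 2(a), every time with $D_B<1/\Lambda$ lies in an excursion. For both theorems, it therefore suffices to prove

$$D_B\ge\tfrac12\Lambda^{-b}\tag{6}$$

during each excursion, and to take a union bound over starting times. For the first $n/\Lambda^2$ iterations of an excursion, (6) is automatic from Lemma 2(a).

*Proof of Theorem 4.* Put $\nu=30b$. Let $K$ be an integer with $K_0\le K\le n^{1/\nu}+1$, where $K_0$ is a large constant. Take $B=K$ and $\Lambda=K^3$. Then $D_B(U_0)\ge\delta_0-\kappa e^{-K}\ge2/\Lambda$.

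Consider the first $Kn$ iterations of an excursion, stopping if it ends. Start from a $(2/\Lambda)$-aligned basis and evolve it by Lemma 1. Apply Lemma 2(b) on $O(K)$ successive blocks of at most $hn/m$ iterations. At every time considered, each $G$ giving a value below $2/\Lambda$ in Definition 2 satisfies

$$\|G-I\|\le(1+C/\Lambda)^{CK}-1\le\tfrac12.\tag{7}$$

In particular, the fraction of rows that are not tame is at most $\kappa e^{-B}+2/\Lambda$.

At the first time provided by Lemma 5, place tokens on $N_0=\lceil n\Lambda^{-b}\rceil$ of the long rows. A token on row $i$ has value $\min\{1,(4|x_i|/\Lambda-1)_+\}$, which is initially one. If a sample has distinct indices and contains exactly one token, and its other rows are tame, move the token to the longest updated row of the sample. In every other case, delete all tokens in the sample. Tokens always occupy distinct rows with $|u_i|\le B$.

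Consider a move of a token of positive value, so that $|x_i|\ge\Lambda/4\ge3B$. In Lemma 6, either $y>|x_i|$ or $|x_i'|\ge|x_i|-6mB$. The move thus loses value at most $24mB/\Lambda$. The conditional expected loss of total value in one iteration is at most

$$C\frac{N_0}n\Big(\frac B\Lambda+e^{-B}+\frac{N_0}n\Big)\le\frac{CN_0}{nK^2}.$$

Over $Kn$ iterations this sums to at most $N_0/4$. By Azuma's inequality, the total value stays above $N_0/2$, except with probability $2\exp(-cN_0^2/(Kn))$.

On this event, at least $N_0/2$ rows always have $|u_i|\le B$ and $|x_i|\ge\Lambda/4$. By (7), they satisfy $|Gx_i-u_i|\ge\Lambda/8-B\ge1$. This proves (6).

The failure probability for one $K$ and one starting time is at most $\exp(-cn^{0.7})$. Take a union bound over all $K$ and all starting times up to $Kn$. For $t\le n^{1+1/\nu}$, choose $K=\max\{K_0,\lceil t/n\rceil\}$. Lemma 2(a) gives

$$1-\zeta_t\ge cK^{-6b}\ge c(1+t/n)^{-\nu}.\qquad∎$$

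### A.5 Proof for Two-Dimensional Subspaces

*Proof of Lemma 8.* Condition on a given position of the sample holding a spike $(u,x)$ of size $Z$. Put $\ell=|x|$ and $z=\min\{Z,M\}$. Then $z>L$ and $\ell\ge z/(2B^4)$.

Call the other sampled rows *companions*. Call the sample *clean* if its indices are distinct and its companions are tame. Tame rows have size at most $6B^5\le L$, so they have weight zero.

**Loss on a clean sample.** We claim that

$$W'-W\ge-B^{10}z^{a-2}L.\tag{8}$$

With $y$ as in Lemma 6, the size of the spike drops by at most $12mB^9(y+3B)/z$. The function $F$ is $az^{a-1}$-Lipschitz on $[0,Z]$. For large $B$, the spike therefore loses weight at most $\frac12B^{10}z^{a-2}\max\{y,2L\}$. This proves (8) if $y\le2L$.

Some companion gains weight at least $F(y)$. If $2L<y\le M$, this gain covers the loss, because

$$B^{10}M^{a-2}y\le L^{a-1}y\le y^a/2\le F(y).$$

If $y>M$, the companion gains the largest possible weight, which again covers the loss. This proves (8).

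**A favorable event.** We show that, with probability at least $B^{-46m}/z$, the sample is clean and at least two companions reach size $Bz$.

Let $e=x/\ell$, and choose a unit vector $q$ as follows.

- *Case 1:* $B^3|x\wedge u|\ge\ell$. Take $q=u/|u|$.
- *Case 2:* $B^3|x\wedge u|<\ell$. Take $q\perp e$. In this case $z\le2\ell$.

Put $\gamma=|e\wedge q|$. Then $\gamma\ge B^{-4}$ in Case 1, and $\gamma=1$ in Case 2. Let $f\perp e$ be the unit vector with $f\cdot q=\gamma$.

Put $\beta=B^{-23}$. Require the companions to have distinct indices, with both $u_j$ and $x_j$ within $\beta$ of the respective points

$$\tfrac12(e+q),\quad\tfrac12(e-q),\quad\tfrac12e,\ \dots,\ \tfrac12e.$$

By (R2), this has probability at least $c\beta^{2(m-1)}$ if $\delta_B$ is small enough. Summing over the companions, let $H=\sum_jx_jx_j^T$ and $Q=\sum_jx_ju_j^T$. Both have norm $O(1)$, and

$$Q^Tf=\tfrac12\gamma q+O(\beta),\qquad f^THf=\tfrac12\gamma^2+O(\beta)\ge\gamma^2/4.$$

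Thus $X_\Omega$ has rank two, and $f^TX_\Omega^TY_\Omega=f^TQ\ne0$. In particular, $w\ne0$ almost surely.

Given the companions, require $s$ to be within $\sigma=B^{-14}/z$ of a unit vector orthogonal to $Q^Tf$. This has probability at least $c\sigma$. The two requirements together have probability at least $B^{-46m}/z$ for large $B$.

On this event, $|f^TQs|\le C\sigma$ and $|q\cdot s|\le C\beta/\gamma+\sigma\le CB^{-19}$. It follows that $|e\cdot s|=\gamma+O(B^{-19})$, and that every companion has $|u_j\cdot s|\ge\gamma/3$.

The normal equations are

$$(H+\ell^2ee^T)\,w=Qs+\ell\,(u\cdot s)\,e.$$

The matrix on the left has determinant at least $\ell^2f^THf$. In the basis $e,f$, the entries of its adjugate are $O(1)$, except for the $(f,f)$ entry, which is $O(\ell^2)$. Hence

$$|w|\le C\gamma^{-2}\Big(\sigma+\frac{|u\cdot s|}\ell+\frac1{\ell^2}\Big).\tag{9}$$

In Case 1, $|u\cdot s|\le CB^{-18}$, so (9) gives $|w|\le CB^{-6}/z$. Every companion has $|r_j|\ge\gamma/4$, and so

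$$|x_j'|\ge\frac{\eta\gamma}{4|w|}-2\ge cB^2z-2\ge Bz.$$

In Case 2, (9) gives $|w|\le CB/z$. Thus $|r_j|\ge1/4$ and $|g|\ge cz/B$. Since $m\ge4$, there are companions near each of the lines through $e+q$, $e-q$ and $e$. These lines meet at angles at least $\pi/4$, so two companions have $|g\wedge u_j|\ge c|g|$. Their new sizes are at least $B^3(cz/B-C)\ge Bz$.

**The expectation.** On the favorable event,

$$W'-W\ge2F(Bz)-F(z)\ge F(Bz)\ge\tfrac12\min\{Bz,M\}^a.$$

For $L\le z\le M$ we have $\min\{Bz,M\}^a/z\ge B^az^{a-2}L$. As $a=46m+11$, this event contributes at least $\frac12B^{11}z^{a-2}L$ to the expectation.

On a sample that is not clean, charge a loss of $M^a$ to each position holding a spike. The conditional probability of such a sample is at most $C(e^{-B}+\delta_B+1/n)$. Since $M^a$ is a fixed power of $B$, the expected charge is at most one if we take $B$ large, then $\delta_B$ small, then $n$ large.

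Together with (8), the conditional contribution of the given position is at least

$$\big(\tfrac12B^{11}-B^{10}\big)z^{a-2}L-1\ge1.$$

A clean sample contains exactly one spike, so no gain is counted twice. Summing over positions and spikes gives at least $mN/n\ge2N/n$. ∎

*Proof of Theorem 7.* Fix $B$ as in Lemma 8, with $\kappa e^{-B}\le\delta_0/2$. Then fix a sufficiently large constant $\Lambda\ge4M$, so that in particular $D_B(U_0)\ge2/\Lambda$. In probability bounds, $c$ may now depend on $B$ and $\Lambda$.

Consider an excursion, and stop all processes when it ends. Except with probability $e^{-cn}$, Lemma 5 provides $n\Lambda^{-b}$ long rows. From the first such time, divide the excursion into epochs of $T=\lfloor hn/m\rfloor$ iterations. At the start of each epoch, change to a $(2/\Lambda)$-aligned basis. By Lemma 2(b), each such change is by a matrix $I+O(1/\Lambda)$.

After the first change, the long rows have length at least $\Lambda/4\ge M$. The first epoch therefore starts with

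$$W\ge F(M)\,n\Lambda^{-b}.\tag{10}$$

We show that if an epoch starts with (10), then (6) holds throughout it and the next epoch starts with (10), except with probability $e^{-cn}$.

Let $W_0$ and $N_0$ be the initial weight and number of spikes. By (10), $N_0\ge n\Lambda^{-b}$. By (S), at least $N_0/2$ of these spikes remain untouched during the epoch, except with probability $e^{-cn}$. Stop also if this fails.

During the epoch, every $G$ giving a value below $2/\Lambda$ in Definition 2 is $I+O(1/\Lambda)$. A spike has $|x_i|\ge L/(2B^4)$, so $|Gx_i-u_i|\ge1$. This proves (6). The same bound on $G$ shows that all but $2n\Lambda^{-1/2}$ rows with $|u_i|\le B$ satisfy $|x_i-u_i|\le2\Lambda^{-1/2}$. Thus Lemma 8 applies at every iteration.

The change of basis at the end of the epoch multiplies the size of each row with $|u_i|\le B$ by $1+O(B^4/\Lambda)$. It lowers each weight by at most $\varepsilon=CB^4M^a/\Lambda$. Define

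$$\widetilde W=\sum_{i:\,|u_i|\le B}\big(F(Z_i)-\varepsilon\big)_+.$$

The total weight after the change of basis is at least the final value of $\widetilde W$. Initially, $\widetilde W\ge W_0-\varepsilon N_0$.

A sample without spikes cannot decrease $\widetilde W$. On any other sample, the increment of $\widetilde W$ is at least that of $W$ minus $m\varepsilon$. By Lemma 8, the conditional drift of $\widetilde W$ is at least

$$(2-m^2\varepsilon)\frac Nn\ge\frac{N_0}{2n}.$$

Its increments are bounded by $mM^a$. By Azuma's inequality, except with probability $e^{-cn}$, a completed epoch ends with

$$\widetilde W\ge W_0-\varepsilon N_0+\frac{TN_0}{4n}\ge W_0.$$

Here we took $\Lambda$ large enough that $\varepsilon\le\min\{m^{-2},h/(8m)\}$. This restores (10).

A union bound over starting times and epochs proves (6) up to time $e^{c'n}$, with failure probability at most $e^{-c'n}$, for a sufficiently small $c'>0$. Lemma 2(a) then gives $1-\zeta_t\ge c\Lambda^{-2b}$ throughout that period. ∎
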